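\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Ren}{\mathsf R}
\newcommand{\anc}{\operatorname{anc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\Ext}{\operatorname{Extend}}
\newcommand{\Gd}{\operatorname{Guide}}

\title{Multiscale Twisted Block Filters: A Sum-over-Scales Law for the Simulation Cost of Lattice State-Space Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
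\maketitle

\begin{abstract}
Twisted block particle filters steer each block with nearby observations, but they are unbiased for a blocked normalizer and not for the likelihood. We determine how the accuracy of such guides governs the cost of the exact likelihood when transitions can only be simulated. The setting is a nearest-neighbor lattice model of fixed lattice dimension, with $n$ space-time sites and positive bounded local likelihoods. Let $\xi_j$ bound the R\'enyi error of guiding a block of radius $2^j$ with the observations within radius $2^{j+1}$, uniformly over past states and subsets of the data. We construct a positive, exactly unbiased likelihood estimator with relative variance $\varepsilon^2$ that uses $\varepsilon^{-2}\exp\{C\sum_j(1+\xi_j)\}$ simulator calls. The sum has $O(\log n)$ terms, so bounded guide errors give polynomial cost even if they never decay with distance. Errors tending to zero at any rate give the optimal order $n^{2+o(1)}$. We prove a matching oracle lower bound on cubic domains, allowing large local state spaces. For every nondecreasing sequence $(\xi_j)$ that starts above a constant and has growth exponent smaller than that of the block volume, the logarithm of the minimax cost is $\sum_j\xi_j$ up to constant factors. The same law holds for drawing a smoothing trajectory.
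\end{abstract}

\section{Introduction}

Particle filters turn a simulator of the latent dynamics into an unbiased estimate of the likelihood, which is what particle Markov chain Monte Carlo requires \citep{andrieu2010}. For a spatial model with many observed coordinates, the number of particles needed typically grows exponentially with the dimension \citep{bengtsson2008}.

One remedy is \emph{localization}. Block particle filters resample each spatial block separately. Under weak interactions their local errors are bounded uniformly in dimension \citep{rebeschini2015}, and they can be used for parameter learning \citep{ning2023}. Cutting the dependence between blocks introduces a bias that more particles do not remove.

Another remedy is \emph{twisting}, which directs the simulation with a guide that approximates the likelihood of future observations \citep{whiteley2014,guarniero2017,heng2020}. \citet{ning2026} joined the two ideas. In that twisted block particle filter, one child per block is tilted by a block look-ahead guide, and the normalizer is multiplied by a ratio $c/H$ of two empirical guide averages. The ratio preserves the expectation of the blocked normalizer exactly. The consistency theory is for fixed dimension and horizon, and the blocking bias remains.

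A block guide ignores distant observations, so it makes an error on every block. At a single block size these errors multiply over the blocks, and the usual analysis therefore asks for very small errors. This suggests the question studied here: \emph{how accurate must block look-ahead guides be for the exact likelihood to be computable by simulation, and what is the cost when they are less accurate?}

We show that the error at each dyadic scale need be paid for only once, however many blocks that scale contains, and that in the worst case every scale must be paid for. The results are as follows.

\begin{itemize}
\item \textbf{An exact multiscale twist.} We nest twisted block steps across scales. A ratio $c/H$ with one distinguished replicate converts noisy simulated guides into a positive unbiased estimator of the true likelihood (Theorem~\ref{thm:exact}). No transition density is used.

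\item \textbf{A cost bound that needs no decay.} In fixed lattice dimension, the logarithm of the cost is at most a constant times $\sum_j(1+\xi_j)$, where $\xi_j$ is the worst-case guide error at scale $2^j$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}). Bounded errors of any size give polynomial cost.

\item \textbf{A matching lower bound.} On cubic domains, and for error sequences satisfying the growth condition \eqref{eq:regular}, no adaptive algorithm improves this exponent by more than a constant factor over the class of all models with those errors (Theorem~\ref{thm:minimax}). Such a class has polynomial cost exactly when the averages of the $\xi_j$ stay bounded.

\item \textbf{Verifiable cases.} Weakly interacting models with bounded log-likelihoods have near-quadratic cost. A critical example has bounded guide errors although its correlations decay only as a small power of distance (Proposition~\ref{prop:examples}).
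\end{itemize}

\section{Model and Multiscale Twisted Block Algorithm}

\subsection{Model and guide profile}

Fix $q\ge1$. Let $V$ be a box or torus with side lengths $L_1,\dots,L_q$ and sup-distance $|v-v'|$. Put
\[
\Lambda=\{1,\dots,T\}\times V,\quad n=|\Lambda|\ge2,\quad D=q+1,\quad J=\lceil\log_2\max(T,L_1,\dots,L_q)\rceil .
\]
Write $\Ball(s,r)$ for the closed sup-distance ball in $\Lambda$. The parents of $s=(t,v)$ are the sites $(t-1,v')\in\Lambda$ with $|v-v'|\le1$. Given the earlier times, the states $X_s$ at time $t$ are independent, and $X_s$ has a law $f_s(x,\cdot)$ that depends only on the states of its parents. Local state spaces are standard Borel. We call the law of $X$ the prior.

The data are fixed and enter through positive bounded functions $g_s(x_s)$. With $g_A=\prod_{s\in A}g_s$, the likelihood and the smoothing law are
\[
Z=\E\,g_\Lambda(X),\qquad \pi(F)=\E[g_\Lambda(X)F(X)]/Z .
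\]
An algorithm knows the state spaces and the functions $g_s$. It learns about the kernels only through \emph{simulator calls}. A call specifies $s$ and arbitrary parent states $x$, and returns an independent draw from $f_s(x,\cdot)$.

A \emph{past} is a set $P\subseteq\Lambda$ that contains the parents of its members. Let $\anc(A)$ be the smallest past containing $A$. Suppose $P$ and $P\cup B$ are pasts with $P\cap B=\emptyset$. For a configuration $x$ on $P$, let $f_B(x,dz)$ be the law of the states on $B$ simulated forward from $x$. For a set $A$ of observed sites, define
\[
h^A(x)=\int f_{\Lambda\setminus P}(x,dz)\,g_A(x,z),\qquad
p^A_B(x,dz)=f_B(x,dz)\,\frac{h^A(x,z)}{h^A(x)} .
\]
The function $h^\Lambda$ is the ideal guide. When $A$ is a window around $B$, $h^A$ is a block look-ahead guide. We compare laws by the R\'enyi divergence $\Ren(p\|p')=\log\int(dp/dp')^2\,dp'$.

\begin{definition}[Guide profile]\label{def:profile}
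A sequence $\xi=(\xi_j)_{j\ge0}$ in $[0,\infty)$ is a \emph{profile} of the model if, for all $P,B$ as above and prior-almost every $x$,
\[
\Ren\big(p_B^A(x,\cdot)\,\|\,p_B^{A'}(x,\cdot)\big)\le\xi_j
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $j=0$, $B$ is a single site, and $A,A'$ are arbitrary;
\item[(ii)] $j\ge1$, and for some $s$ we have $B\subseteq\Ball(s,2^j)$ and $A\cap\Ball(s,2^{j+1})=A'\cap\Ball(s,2^{j+1})$.
\end{enumerate}
\end{definition}

Every model whose likelihoods are bounded away from zero has a profile, possibly depending on $n$. A constant profile is a Harnack-type condition. It allows distant data to change the law of a block by a bounded factor at every scale.

\subsection{Causal tiles}

Blocks must be simulated in an order that respects the dynamics. Write $(t',v')\preceq(t,v)$ if $t'\le t-|v-v'|/2$. This partial order has cones twice as wide as those of the dynamics. Call a set \emph{closed} if it is downward closed for $\preceq$. Closed sets are pasts.

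For an integer $r\ge1$, cut each axis of $\Lambda$ into intervals of $\lceil r/3\rceil$ points, the last possibly shorter. List the resulting cells, with earlier time intervals first. Let $G_m$ be the smallest closed set containing the first $m$ cells. The \emph{$r$-tiles} are $Q_m=G_m\setminus G_{m-1}$, and the center $s_m$ of $Q_m$ is any fixed site of cell $m$.

The tile $Q_m$ lies in the time interval of cell $m$, within spatial distance $2(\lceil r/3\rceil-1)$ of that cell. Hence $Q_m\subseteq\Ball(s_m,r)$. The tiles partition $\Lambda$, and the $1$-tiles are single sites.

\subsection{One distinguished replicate per block}

A \emph{schedule} is a list of integers $0=j_0<j_1<\dots<j_k$ with gaps at least $2$ and $j_k\ge J$. Set $r_i=2^{j_i}$, and choose particle numbers $N_1,\dots,N_k\ge1$. Algorithm~\ref{alg} defines two routines. The first extends a configuration to a block and returns a weight. The second estimates a guide value. Every call uses fresh randomness.

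\begin{algorithm}[t]
\caption{Multiscale twisted block filter}\label{alg}
\textbf{Routine} $\Ext_i(x,B,A)$
\begin{algorithmic}[1]
\STATE If $i=0$, draw $z\sim f_B(x,\cdot)$ and return $(z,1)$. Otherwise set $W\gets1$ and $N\gets N_i$.
\FOR{each $r_{i-1}$-tile $Q_m$ that meets $B$, in order}
\STATE Set $B_m=B\cap Q_m$ and $A_m=A\cap\Ball(s_m,2r_{i-1})$.
\STATE For $a=1,\dots,N$, draw $(z^a,w^a)\gets\Ext_{i-1}(x,B_m,A_m)$, then $u^a\gets\Gd_{i-1}((x,z^a),A_m)$.
\STATE Set $c=N^{-1}\sum_aw^au^a$. Choose $I=a$ with probability $w^au^a/(Nc)$.
\STATE For $a=2,\dots,N$, draw $\tilde u^a\gets\Gd_{i-1}((x,z^I),A_m)$. Set $H=N^{-1}(u^I+\sum_{a\ge2}\tilde u^a)$.
\STATE Set $x\gets(x,z^I)$ and $W\gets Wc/H$.
\ENDFOR
\STATE Return $(x_B,W)$.
\end{algorithmic}
\smallskip
\textbf{Routine} $\Gd_i(x,A)$, for a configuration $x$ on a past $P$
\begin{algorithmic}[1]
\STATE Draw $(z,w)\gets\Ext_i(x,\anc(A)\setminus P,A)$ and return $w\,g_A(x,z)$.
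\end{algorithmic}
\end{algorithm}

One run of the filter computes
\[
(\widehat X,W)=\Ext_k(\emptyset,\Lambda,\Lambda),\qquad \widehat Z=W\,g_\Lambda(\widehat X).
\]
Selection makes $u^I$ a size-biased guide estimate, while the other $N-1$ terms of $H$ are ordinary estimates. This is the one-distinguished-child structure of \citet{whiteley2014} and \citet{ning2026}. Here it is applied to replicates of a guide value, where it makes $1/H$ unbiased for the reciprocal of the guide.

\begin{theorem}[Exactness]\label{thm:exact}
For every schedule and all particle numbers, $\widehat Z>0$ and
\[
\E[\widehat Z\,F(\widehat X)]=Z\,\pi(F)
\]
for every nonnegative measurable $F$. In particular, $\E\widehat Z=Z$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\section{Simulation Cost and Its Optimality}

Let $\operatorname{vol}(r)=\min(r,T)\prod_{a=1}^q\min(r,L_a)$ and $\mu_i=\operatorname{vol}(r_i)/\operatorname{vol}(r_{i-1})$. Then $\prod_i\mu_i=n$ and $1\le\mu_i\le2^{D(j_i-j_{i-1})}$. Given a profile, set
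\begin{equation}\label{eq:tuning}
M_i=78^D\mu_i,\quad K_0=e^{23^D\xi_0},\quad K_i=e^{1+M_i\xi_{j_{i-1}}},\quad N_i=\lceil40M_iK_{i-1}^6\rceil .
\end{equation}

\begin{theorem}[Cost of the multiscale filter]\label{thm:upper}
Suppose the model has a known profile $\xi$. Fix a schedule and $\varepsilon\in(0,1]$, use \eqref{eq:tuning}, and let $\bar Z$ be the average of $\widehat Z$ over $\lceil K_k/\varepsilon^2\rceil$ independent runs. Then $\E\bar Z=Z$ and $\Var(\bar Z/Z)\le\varepsilon^2$. The trajectory of a run chosen with probability proportional to $\widehat Z$ has a law within total variation $\varepsilon/2$ of $\pi$. The number of simulator calls is always at most
\begin{equation}\label{eq:master}
\frac{n^2}{\varepsilon^2}\exp\Big\{C\sum_{i=1}^k\big(1+\mu_i\xi_{j_{i-1}}\big)\Big\},
\end{equation}
where $C$ depends only on $q$.
\end{theorem}

\begin{corollary}[Rates]\label{cor:rates}
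With suitable schedules, the number of calls is at most
\begin{enumerate}
\item[(a)] $\varepsilon^{-2}\exp\{C\sum_{j=0}^J(1+\xi_j)\}$ for any profile, with $C=C(q)$;
\item[(b)] $\varepsilon^{-2}n^{2+o(1)}$ as $n\to\infty$, for a fixed profile with $\xi_j\to0$;
\item[(c)] $\varepsilon^{-2}n^2(\log n)^{O(1)}$, for a fixed profile with $\xi_j=O(2^{-\alpha j})$ and $\alpha>0$.
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:upper}.

\paragraph{Must every scale be paid for?}
Consider two tasks. \emph{Likelihood evaluation} asks for a number that lies in $[Z/2,2Z]$ with probability at least $3/4$. \emph{Smoothing} asks for a trajectory whose law is within total variation $1/4$ of $\pi$. For either task, let $\Cost(\Lambda,\xi)$ be the smallest cap on simulator calls with which some randomized adaptive algorithm solves it for all models on $\Lambda$ with profile $\xi$. Local state spaces are unrestricted, and the algorithm need not be unbiased.

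\begin{theorem}[Sum-over-scales law]\label{thm:minimax}
Fix $q\ge1$ and $0\le\gamma<D$. There are constants $\xi_*\ge1$ and $c_1,c_2>0$, depending only on $q$ and $\gamma$, with the following property. Let $\Lambda$ be the box with $T=L_1=\dots=L_q=2^J$, where $J\ge3$, and suppose
\begin{equation}\label{eq:regular}
\xi_0\ge\xi_*,\qquad \xi_j\le\xi_{j+1}\le2^\gamma\xi_j\quad(j\ge0).
\end{equation}
Then, for each of the two tasks,
\[
c_1\sum_{j=0}^J\xi_j\ \le\ \log\Cost(\Lambda,\xi)\ \le\ c_2\sum_{j=0}^J\xi_j .
\]
The lower bound holds even if each call reveals the whole law $f_s(x,\cdot)$.
\end{theorem}

\begin{proposition}[Quadratic floor]\label{prop:floor}
For any $\Lambda$ with $n\ge12$ and any profile with $\xi_0\ge1$, likelihood evaluation has $\Cost(\Lambda,\xi)\ge n^2/288$.
\end{proposition}

The proofs are in Appendix~\ref{app:lower}. For a fixed profile satisfying \eqref{eq:regular}, the cost is polynomial in $n$ if and only if $\sup_{J\ge1}J^{-1}\sum_{j\le J}\xi_j<\infty$.

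Table~\ref{tab} lists several regimes. Its third row shows that the worst scale alone does not determine the cost. There each guided block has an importance weight whose second moment is polynomial in $n$, yet every algorithm needs superpolynomially many calls.

\begin{table}[ht]
\centering
\caption{Minimax cost of likelihood evaluation on cubic domains. The last three rows assume that the constant $\lambda$ is large enough for \eqref{eq:regular}.}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Profile & Simulator calls\\
\midrule
$\xi_0\ge1$ and $\xi_j\to0$ & $n^{2+o(1)}$\\
$\xi_j=\lambda$ & $n^{\Theta(\lambda)}$\\
$\xi_j=\lambda(1+j)$ & $n^{\Theta(\lambda\log n)}$\\
$\xi_j=\lambda2^{\gamma j}$, $0<\gamma<D$ & $\exp\{\Theta(\lambda n^{\gamma/D})\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}

\begin{proposition}[Verifying a profile]\label{prop:examples}\leavevmode
\begin{enumerate}
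\item[(a)] \emph{Single-site influence.} Suppose Definition~\ref{def:profile}(i) holds. Suppose also that $\Ren(p^A_{\{s\}}\|p^{A'}_{\{s\}})\le\eta(r)$, for all pasts and almost all $x$, whenever $A$ and $A'$ agree on $\Ball(s,r)$. Then one may take $\xi_j=3^D2^{jD}\eta(2^j)$ for $j\ge1$.

\item[(b)] \emph{Weak interactions.} There is $\theta_q<1$ such that the following holds. If each $f_s$ has a density in $[\theta_q,1/\theta_q]$ with respect to a fixed probability measure, and $\kappa\le g_s\le1/\kappa$ for some $\kappa>0$, then (a) holds with $\xi_0\le C(q,\kappa)$ and $\eta(r)=C(q)2^{-r/2}$.

\item[(c)] \emph{A critical field.} Let $V$ be a path. Let the state at $s=(t,v)$ consist of a fresh fair sign $\sigma_s$ and copies of the signs at $s'=(t-1,v)$ and $s''=(t-1,v-1)$, with missing signs set to $0$. Let
\[
g_s=\exp\{\beta\sigma_s(\sigma_{s'}+\sigma_{s''})+y_s\sigma_s\},\qquad |y_s|\le\bar y,\qquad 0\le\beta\le\tfrac12\log(1+\sqrt2).
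\]
Then the model has a constant profile that depends only on $\bar y$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:examples} gives the proofs. By (a), if $\xi_0$ is bounded, then $\eta(r)=O(r^{-D})$ gives polynomial cost and $\eta(r)=o(r^{-D})$ gives cost $n^{2+o(1)}$. Case (b) is a weak-interaction condition of the type used by \citet{rebeschini2015}.

Case (c) is a short consequence of known results on the square-lattice Ising model. It shows why the profile is defined on blocks. At the critical value of $\beta$ and $y=0$, spin correlations decay only as $r^{-1/4}$, while the error on an entire block stays bounded.

\section{Discussion}

Block look-ahead guides suffice for exact likelihood inference at polynomial cost as long as their errors are bounded on average over scales. The second moment of an importance sampler is set by a single divergence. For the model classes of Theorem~\ref{thm:minimax}, the sum of local divergences over scales plays the corresponding role for all simulation algorithms.

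The results have three main limitations. First, the profile is a worst-case quantity over past states. The linear Gaussian model of \citet{ning2026}, for example, has no finite profile, so only Theorem~\ref{thm:exact} applies to it. Second, the lower bound concerns hidden kernels whose local state spaces grow with $n$. It does not say that each individual model with a large profile is hard, and $c_1$ and $c_2$ do not match. Third, the algorithm uses future data, and the constants in \eqref{eq:tuning} are much too large for direct implementation.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section*{Guide to the appendices}
Appendix~\ref{app:context} discusses earlier work. Appendix~\ref{app:step} analyzes one twisted block step, and Appendix~\ref{app:upper} iterates it over scales. Appendix~\ref{app:lower} proves the lower bounds and can be read separately. Appendix~\ref{app:examples} treats the examples.

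\section{Methodological context and related literature}\label{app:context}

\paragraph{Nested and simulated guides.}
Estimating a look-ahead by pilot simulation is classical \citep{lin2013}. \citet{bon2022} implement twisted kernels without transition densities. \citet{naesseth2015} show that properly weighted samplers can be nested to any depth, and our unbiasedness argument follows that principle. Estimating a reciprocal from an average with one size-biased term is a known device in particle and pseudo-marginal methods \citep{andrieu2010,andrieu2018}. \citet{lew2022} derive variance recursions for nested importance samplers in which $\chi^2$ divergences appear in both directions, as they do here.

\paragraph{Cost bounds.}
\citet{agapiou2017} and \citet{chatterjee2018} relate the cost of importance sampling to one global divergence. \citet{beskos2017} prove stability in the dimension for a space-time particle filter under product or special Markov structure. \citet{golowich2026} and \citet{zhu2026} give upper and lower bounds for sequential samplers that are supplied with an approximate value function. In our setting no guide is supplied, and the cost of computing guides is counted.

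\paragraph{Multiscale arguments.}
Losing a constant factor per scale is how \citet{lubetzky2012} obtain polynomial mixing for critical Ising dynamics. Their argument updates blocks conditionally on all surrounding states, an operation that a forward simulator does not provide. The keyed subproblems in our lower bound are in the spirit of recursive Fourier sampling \citep{bernstein1997}.

\paragraph{Relationship to the present results.}
To our knowledge, the causal multiscale construction, the bound \eqref{eq:master}, and the minimax characterization are new.

\section{One twisted block step}\label{app:step}

\begin{lemma}[Inverse moments of an average]\label{lem:inverse}
Let $\bar U$ be the average of $N\ge4$ independent copies of $U>0$, where $\E U=1$, $\E U^2\le K$ and $\E U^{-1}\le K$. Then $\E\bar U^{-p}\le K^p$ for $0<p\le4$, and both $\E\bar U^{-1}$ and $\E\bar U^{-2}$ are at most $1+24K^3/N$.
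\end{lemma}

\begin{proof}
The arithmetic--geometric mean inequality and Jensen's inequality give $\E\bar U^{-p}\le(\E U^{-p/N})^N\le K^p$. For $\theta\ge0$ we have $\E e^{-\theta U}\le e^{-\theta+K\theta^2/2}$. Taking $\theta=1/(2K)$ yields $\Prb(\bar U<1/2)\le e^{-N/(8K)}$.

Now use the identity
\[
x^{-2}=1-2(x-1)+\frac{(x-1)^2(2x+1)}{x^2}.
\]
The last term is at most $8(x-1)^2$ for $x\ge1/2$, and at most $x^{-2}$ for $x<1/2$. By Cauchy--Schwarz on the latter event,
\[
\E\bar U^{-2}\le1+8K/N+K^2e^{-N/(16K)}\le1+24K^3/N .
\]
Finally, $\E\bar U^{-1}\le(\E\bar U^{-2})^{1/2}$.
\end{proof}

A random pair $(z,w)$ is \emph{properly weighted} for a law $f$ if $w>0$ and $\E[wF(z)]=f(F)$ for all measurable $F\ge0$. In that case the law of $z$ is absolutely continuous with respect to $f$.

\begin{lemma}[The ratio correction]\label{lem:step}
Let $(z,w)$ be properly weighted for $f$. Given $(z,w)$, let $u>0$ have a law that depends only on $z$. Form $I,c,H$ from $N$ independent copies of $(z,w,u)$ and $N-1$ fresh replicates of $u$ at $z^I$, as in Algorithm~\ref{alg}.
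\begin{enumerate}
\item[(a)] The pair $(z^I,c/H)$ is properly weighted for $f$.
\item[(b)] Let $\psi(z)=\E[u\mid z]$ and $h>0$, with $f(\psi)=f(h)=1$. Suppose $N\ge5$. Suppose that
\[
\E(wh)^2,\quad \E(w\psi)^2,\quad \E(w\psi)^{-1},\quad \E[(u/\psi)^2\mid z],\quad \E[\psi/u\mid z]
\]
are at most $K$, where functions are evaluated at $z$, and that $f(h^2/\psi)$ and $f(\psi^2/h)$ are at most $e^\zeta$. Then $Y=c\,h(z^I)/H$ satisfies
\[
\max(\E Y^2,\E Y^{-1})\le\exp(\zeta+40K^6/N).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(z,w,u)$ denote the first copy. Write $Nc=wu+S$, and let $\bar u$ be the average of $u$ and $N-1$ fresh replicates at $z$. Then $S$ is independent of $(z,w,u,\bar u)$. Summing over the $N$ symmetric values of $I$ gives, for $\Phi\ge0$,
\begin{equation}\label{eq:select}
\E\,\Phi(z^I,c,H)=\E\Big[\frac{wu}{c}\,\Phi(z,c,\bar u)\Big].
\end{equation}
The $N$ terms of $\bar u$ are exchangeable given $(z,w)$, so
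\begin{equation}\label{eq:exch}
\E[u\mid z,w,\bar u]=\bar u .
\end{equation}
Taking $\Phi=cF(z)/H$ in \eqref{eq:select} gives $\E[wF(z)u/\bar u]=\E[wF(z)]=f(F)$. This proves (a).

\paragraph{Second moment.}
We have $\E[wu]=f(\psi)=1$, so $\E S=N-1$. By \eqref{eq:select} and \eqref{eq:exch},
\[
\E Y^2=\E\frac{c\,wuh^2}{\bar u^2}
=\frac1N\,\E\frac{w^2h^2u^2}{\bar u^2}+\frac{N-1}N\,\E\frac{wh^2}{\bar u}.
\]
For the first term, drop $u$ from $\bar u$ and apply Lemma~\ref{lem:inverse} to the remaining $N-1$ replicates. This gives $\E[u^2/\bar u^2\mid z,w]\le K(\frac N{N-1})^2K^2\le2K^3$.

For the second term, the lemma gives $\E[1/\bar u\mid z,w]\le(1+24K^3/N)/\psi(z)$, and proper weighting gives $\E[wh^2/\psi]=f(h^2/\psi)$. Since $\zeta\ge0$ and $K\ge1$,
\[
\E Y^2\le2K^4/N+e^\zeta(1+24K^3/N)\le e^\zeta(1+26K^4/N).
\]

\paragraph{Inverse moment.}
By \eqref{eq:select}, the bound $c\ge S/N$, and independence,
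\[
\E Y^{-1}=\E\frac{wu\bar u}{c^2h}\le\E\frac{wu\bar u}{h}\cdot\E(S/N)^{-2}.
\]
Since $\E[u\bar u\mid z,w]\le(1+K/N)\psi^2$, the first factor is at most $(1+K/N)e^\zeta$. The variable $wu$ has mean one, and its second and inverse moments are at most $K^2$. Lemma~\ref{lem:inverse} therefore bounds the second factor by $(\frac N{N-1})^2(1+\frac{24K^6}{N-1})$. The product is at most $\exp\{\zeta+27K^6/(N-1)\}$, which suffices for $N\ge5$.
\end{proof}

\section{Exactness and cost across scales}\label{app:upper}

Consider a call $\Ext_i(x,B,A)$ with $i\ge1$ and $x$ defined on $P$. When tile $Q_m$ is reached, the configuration is defined on
\[
P_m=P\cup(B\cap G_{m-1})=P\cup\big((P\cup B)\cap G_{m-1}\big).
\]
Unions and intersections of pasts are pasts. Hence $P_m$ and $P_m\cup B_m$ are pasts, and every recursive call is well defined.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We show by induction on $i$ that $\Ext_i(x,B,A)$ is properly weighted for $f_B(x,\cdot)$. This is immediate for $i=0$. For $i\ge1$, Lemma~\ref{lem:step}(a) shows that each pass of the loop, given the earlier passes, is properly weighted for $f_{B_m}$. These kernels compose to $f_B$, so conditioning successively from the last pass to the first proves the claim. Apply it at level $k$ to the function $g_\Lambda F$.
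\end{proof}

\subsection{The recursion stays local}

A guide must simulate all missing ancestors of its window. The wide cones of $\preceq$ keep this set small.

Call $(P,B,A)$ \emph{admissible at level $i$} if $P$ and $P\cup B$ are pasts, $P\cap B=\emptyset$, $B$ lies in a ball of radius $11r_i$, and some closed set $G\supseteq B$ satisfies $\anc(A)\cap G\subseteq P\cup B$. The triple $(\emptyset,\Lambda,\Lambda)$ is admissible at level $k$.

\begin{lemma}[Geometry]\label{lem:geometry}
Let $(P,B,A)$ be admissible at level $i\ge1$. At most $M_i$ of the $r_{i-1}$-tiles meet $B$. For each such tile, put $R_m=\anc(A_m)\setminus(P_m\cup B_m)$. Then
\[
(P_m,B_m,A),\qquad(P_m,B_m,A_m),\qquad(P_m\cup B_m,R_m,A_m)
\]
are admissible at level $i-1$.
\end{lemma}

\begin{proof}
Write $r=r_{i-1}$. The centers of the tiles meeting $B$ lie in a ball of radius $12r_i$. Along an axis of length $L$, that ball meets at most
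\[
25\min(r_i,L)/\lceil r/3\rceil+3\le78\min(r_i,L)/\min(r,L)
\]
intervals. Multiplying over the axes gives $M_i$.

The set $G'=G\cap G_m$ is closed and contains $B_m$. Moreover,
\[
\anc(A)\cap G'\subseteq(P\cup B)\cap G_m\subseteq P_m\cup B_m .
\]
Since $B_m\subseteq\Ball(s_m,r)$ and $A_m\subseteq A$, the first two triples are admissible. The same inclusion shows that $R_m\cap G'=\emptyset$.

Fix $(t,v)\in B_m$. Every site of $A_m$ is within distance $3r$ of $(t,v)$. An ancestor $(t',v')$ of such a site, taken $\ell$ steps back, satisfies
\[
t'\le t+3r-\ell,\qquad|v'-v|\le3r+\ell .
\]
If $\ell\ge9r$, these inequalities imply $(t',v')\preceq(t,v)$, so $(t',v')\in G'$. Hence $R_m\subseteq\Ball(s_m,11r)$. The third triple is therefore admissible, with $\Lambda$ as its closed set.
\end{proof}

\subsection{Moments and cost}

We use the following chain rule. If the sites of $B$ are listed in time order, then $p_B^A$ is the composition of the kernels $p^A_{\{s\}}$. Integrating out the sites from last to first shows that $\Ren(p^A_B\|p^{A'}_B)$ is at most the sum of the uniform single-site bounds.

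\begin{proposition}[Two-sided moment bound]\label{prop:moments}
Use \eqref{eq:tuning}, and let $(P,B,A)$ be admissible at level $i$. For prior-almost every $x$, the output $(z,W)$ of $\Ext_i(x,B,A)$ satisfies
\[
\max(\E Y^2,\E Y^{-1})\le K_i,\qquad Y=W\,h^A(x,z)/h^A(x).
\]
\end{proposition}

\begin{proof}
There are finitely many triples, and every simulated extension has a law absolutely continuous with respect to the corresponding prior kernel. By Fubini's theorem we may therefore ignore the null sets in Definition~\ref{def:profile} and in the induction hypothesis.

\paragraph{Step 1. Level zero.}
Here $Y=dp^A_B/dp^\emptyset_B$ and $|B|\le23^D$. The two moments are the exponentials of $\Ren(p^A_B\|p^\emptyset_B)$ and $\Ren(p^\emptyset_B\|p^A_B)$. The chain rule bounds both by $K_0$.

\paragraph{Step 2. One tile.}
Let $i\ge1$, and condition on the passes before $Q_m$. Let $x'$ be the current configuration, and set
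\[
f=f_{B_m}(x',\cdot),\qquad h=\frac{h^A(x',\cdot)}{h^A(x')},\qquad \psi=\frac{h^{A_m}(x',\cdot)}{h^{A_m}(x')}.
\]
Divide all guide estimates by $h^{A_m}(x')$. This changes neither $I$ nor $c/H$. We verify the hypotheses of Lemma~\ref{lem:step}(b) with $K=K_{i-1}$.

Once $R_m$ has been simulated, $h^{A_m}$ equals $g_{A_m}$. Proper weighting thus gives $\E[u\mid z]=\psi(z)$. The induction hypothesis for $(P_m\cup B_m,R_m,A_m)$ bounds the two conditional moments of $u/\psi$. The hypothesis for $(P_m,B_m,A_m)$ bounds the two moments of $w\psi$.

To bound $\E(wh)^2$, note that $\Ext_{i-1}(x',B_m,A_m)$ and $\Ext_{i-1}(x',B_m,A)$ have the same law. For $i=1$ the last argument is unused. For $i\ge2$ it is read only within distance $3r_{i-2}\le r_{i-1}$ of $B_m$, hence inside $\Ball(s_m,2r_{i-1})$, where $A$ and $A_m$ agree. The induction hypothesis for $(P_m,B_m,A)$ now gives $\E(wh)^2\le K_{i-1}$.

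Finally, $f(h^2/\psi)$ and $f(\psi^2/h)$ are the exponentials of the two divergences between $p^A_{B_m}$ and $p^{A_m}_{B_m}$. Both divergences are at most $\xi_{j_{i-1}}$. For $i=1$ this uses the fact that $B_m$ is a single site.

\paragraph{Step 3. All tiles.}
By telescoping, $Y$ is the product of at most $M_i$ factors $c\,h(z^I)/H$. By Step 2 and the choice of $N_i$, each factor has conditional second and inverse moments at most $\exp(\xi_{j_{i-1}}+1/M_i)$. Successive conditioning gives the bound $K_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At the top level, $Y=\widehat Z/Z$. Theorem~\ref{thm:exact} and Proposition~\ref{prop:moments} give the mean and variance of $\bar Z$. If the joint law of the runs is reweighted by $\bar Z/Z$, Theorem~\ref{thm:exact} shows that the chosen trajectory has law $\pi$. Its actual law is therefore within $\frac12\E|\bar Z/Z-1|\le\varepsilon/2$ of $\pi$.

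A level-$i$ call makes at most $3M_iN_i\le123M_i^2K_{i-1}^6$ calls at level $i-1$. A level-zero call uses at most $23^D$ simulator calls. Since $\prod_iM_i=78^{Dk}n$, the total is at most
\[
2\cdot23^D\,\varepsilon^{-2}n^2\,(123\cdot78^{2D})^k\,K_k\prod_{i<k}K_i^6 .
\]
Substituting \eqref{eq:tuning} gives \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Note that $2^{J-1}\le n\le2^{DJ}$. In each case, stop the schedule at the first $j_k\ge J$.

For (a), take $j_i=2i$, so that $\mu_i\le4^D$.

For (b), take $j_i=\Delta i$ with a fixed integer $\Delta\ge2$. The sum in \eqref{eq:master} is $J/\Delta+o(J)$, and $\Delta$ can be arbitrarily large.

For (c), take $j_i-j_{i-1}=2+\lfloor\alpha j_{i-1}/D\rfloor$. Then $\mu_i\xi_{j_{i-1}}=O(1)$ and $k=O(\log J)$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Corollary~\ref{cor:rates}(a) with $\varepsilon=1/4$ and Chebyshev's inequality.

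For the lower bound we build nested guessing problems. Checking one guess at a given scale requires solving a new problem at the scale below, so the costs multiply. Each problem has many redundant subproblems, which keeps its influence on any one of them small. Steps 1 and 2 define two models, and Step 3 verifies their profile. Step 4 separates their answers. Steps 5 and 6 count the calls needed to tell them apart.

Fix $b=2^\beta\ge16$, with $\beta$ an integer, such that $32b^{\gamma-D}\le1/2$. In Steps 1 to 3, $C$ denotes constants depending only on $D$ and $b$. We choose $\delta\in(0,1/4]$ in Step 3 and set $\xi_*=1/\delta$.

\paragraph{Step 1. Boxes and scores.}
A \emph{box of generation $i$} is the product of $5b^i$ consecutive times and a spatial cube of side $b^i$. It consists of five cubes of side $b^i$, stacked in time. The first is its \emph{guess cube} and the fifth is its \emph{check cube}.

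For $i\ge1$, the third cube holds $b^D/8$ disjoint boxes of generation $i-1$, called children. To obtain them, cut space into $b^q$ equal cubes and cut the first $5b^i/8$ times into $b/8$ equal intervals. Place one root box in $\Lambda$, of the largest generation $i_*$ with $5b^{i_*}\le2^J$, and subdivide recursively.

The second and fourth cubes act as buffers. Within a box, every site of the first cube is an ancestor of every site of the third, and every site of the third is an ancestor of every site of the fifth. Boxes of one generation have equal or disjoint time intervals. Consequently, guess cubes of generations $i>i'$ are more than $b^i$ apart in time.

Let $a_i=\lfloor(\delta\xi_{\beta i})^{1/D}\rfloor\ge1$ and $\ell_i=a_i^D$, so that
\begin{equation}\label{eq:bits}
2^{-D}\delta\xi_{\beta i}\le\ell_i\le\delta\xi_{\beta i}.
\end{equation}
A box $\nu$ of generation $i$ has a guess $\omega_\nu\in\{\pm1\}^{\ell_i}$. Its bits are indexed by $e\in\{0,\dots,a_i-1\}^D$. The \emph{home} of bit $e$ is the site of the guess cube with coordinatewise offset $\lfloor b^ie/a_i\rfloor$. Several bits may share a home.

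The \emph{key} of $\nu$ is the list of guesses of the boxes that strictly contain it. A \emph{lock} is a box together with a possible value of its key. Each lock of generation $i$ has a \emph{secret} in $\{\pm1\}^{\ell_i}$. Given all guesses, let $\tau_\nu$ be the coordinatewise product of $\omega_\nu$ and the secret of $\nu$ under its current key. Let $\bar\tau_\nu$ be the average of its coordinates. Define scores in $[0,1]$ by
\[
\chi_\nu=(2\bar\tau_\nu-1)_+,\qquad S_\nu=\chi_\nu\min(1,4\bar S_\nu).
\]
Here $\bar S_\nu$ is the average score of the children of $\nu$, and $\bar S_\nu=1$ in generation zero.

\paragraph{Step 2. Two state-space models.}
A local state consists of a register, with one entry for each bit of each box, and a reward in $[0,\xi_0]$. The kernel at $s$ fills the register as follows.
\begin{itemize}
\item Bits whose home is $s$ are drawn as independent fair signs.
\item A bit whose home is a strict ancestor of $s$ is copied from a fixed parent $s'$ such that the home lies in $\anc(\{s'\})$.
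\item All other entries are set to $+1$.
\end{itemize}
If $s$ is in the check cube of a generation-$i$ box $\nu$, its reward is $4\ell_ib^{-iD}S_\nu$, computed from the register. This is at most $\xi_0$, by \eqref{eq:regular} and \eqref{eq:bits}. All other rewards are zero. The function $g_s$ is the exponential of the reward.

Call this model $\mathcal M_1$. Model $\mathcal M_0$ is the same except that the root's rewards are zero. The state spaces and the functions $g_s$ are common to both models and do not involve the secrets.

Under the prior, the buffers ensure that each check site holds the true values of all the bits it needs. The observations in $A$ therefore contribute the log-weight
\[
\sum_\nu\theta_\nu S_\nu,\qquad 0\le\theta_\nu\le4\ell_i\ \text{ for $\nu$ of generation $i$},
\]
where $\theta_\nu$ depends on $A$ only through $A\cap\nu$.

The key of a box is determined at strict ancestors of its guess cube. Hence, on every past, the change of variables from $\omega$ to $\tau$ is a triangular bijection. Under the prior, the bits of $\tau$ are independent and fair, and $S_\nu$ depends only on the bits of $\tau$ in $\nu$. We compute divergences and likelihoods in these variables. In particular, they do not depend on the secrets.

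\paragraph{Step 3. Both models have profile $\xi$.}
A score is Lipschitz in the score of each child, with constant $32b^{-D}$. Suppose the score of a generation-$i$ box changes by $\Delta$. The total log-weight of that box and the boxes containing it then changes by at most
\begin{equation}\label{eq:influence}
\sum_{i'\ge i}4\ell_{i'}(32b^{-D})^{i'-i}\Delta
\le4\delta\xi_{\beta i}\Delta\sum_{m\ge0}(32b^{\gamma-D})^m
\le8\delta\xi_{\beta i}\Delta .
\end{equation}

Fix $j\ge0$, put $r=2^j$, and take $P,x,B,A,A'$ as in Definition~\ref{def:profile}. Call generation $i$ \emph{low} if $5b^i\le r$, and \emph{high} otherwise. For $j=0$ all generations are high.

First keep only the log-weights of low boxes. Given $x$, the resulting law of the bits is a product. It has one factor for each maximal low box and one for each remaining bit. A low box that meets $B$ lies in the ball where $A$ and $A'$ agree. Thus the factors that meet $B$ are the same for $A$ and $A'$, and they give a common law $p^\circ$ on $B$.

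Let $\Omega$ bound the change in the total high log-weight when the bits in these factors are altered arbitrarily. Restoring the high log-weights and integrating out the other, independent factors shows that $dp_B^A/dp^\circ$ and $dp_B^{A'}/dp^\circ$ lie in $[e^{-\Omega},e^\Omega]$. Hence $\Ren(p_B^A\|p_B^{A'})\le2\Omega$. If no generation is high, we may take $\Omega=0$. Otherwise there are two contributions.

\emph{Low boxes.} The maximal low boxes, if any, belong to a generation $i$ with $r/(5b)<b^i\le r$. At most $C$ of them meet $B$. By \eqref{eq:influence} with $\Delta\le1$, together they contribute at most $C\delta\xi_j$.

\emph{High bits.} If $B$ met guess cubes of two high generations $i>i'$, then $b^i<2r$ and $b^{i'}>r/5$, contradicting $b\ge16$. So $B$ meets guess cubes of at most one high generation $i$, and it meets at most $C$ of them. The number of their bits with homes in $B$ is at most
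\[
C(1+a_ir/b^i)^D\le C\big(1+\delta\xi_{\beta i}(r/b^i)^D\big)\le C\delta\xi_j .
\]
The last inequality uses $r/b^i<5$, $\xi_{\beta i}\le\xi_j\max\{1,(b^i/r)^\gamma\}$, and $\delta\xi_j\ge1$. One such bit changes its own score by at most $4/\ell_i$. By \eqref{eq:bits} and \eqref{eq:influence}, it changes the log-weight by at most $32\cdot2^D$.

Altogether $2\Omega\le C\delta\xi_j$, with $C$ independent of $\delta$. Choosing $\delta\le1/C$ gives both models the profile $\xi$.

\paragraph{Step 4. The two answers differ.}
For a box $\nu$ of generation $i$, let $\Prb_\nu$ be the law of its bits tilted by the full log-weights of $\nu$ and all boxes inside it. Let $\Prb^-_\nu$ omit the log-weight $4\ell_iS_\nu$ of $\nu$ itself. We claim by induction that $\Prb_\nu(S_\nu\ge1/2)\ge1/2$.

Under $\Prb_\nu^-$, the vector $\tau_\nu$ is uniform and independent of the children, which are independent with their own tilted laws. With probability at least $1/2$, at least half of the children have score at least $1/2$, and then $4\bar S_\nu\ge1$. In generation zero, $4\bar S_\nu\ge1$ always. Therefore $\Prb_\nu^-(S_\nu=1)\ge2^{-\ell_i-1}$.

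After multiplication by $e^{4\ell_iS_\nu}$, the event $\{S_\nu=1\}$ has mass at least $2^{-\ell_i-1}e^{4\ell_i}\ge e^{2\ell_i}$. The event $\{S_\nu<1/2\}$ has mass at most $e^{2\ell_i}$. This proves the claim.

At the root, the same calculation shows that the likelihoods satisfy $Z_1/Z_0\ge e^2>4$. It also shows that the root's rewards are positive with smoothing probability at least $1-e^{-2}$ in $\mathcal M_1$. That probability is zero in $\mathcal M_0$.

Run a successful algorithm on both models, with the same secrets and the same randomness. The two runs must differ with probability at least $1/2$ for likelihood evaluation, and at least $1/2-e^{-2}>1/3$ for smoothing.

\paragraph{Step 5. The search costs multiply.}
Choose the secrets independently and uniformly. Let the algorithm be capped at $\mathcal C$ calls, and run it on $\mathcal M_1$. Only calls at check sites involve secrets. The kernels there are deterministic, so revealing a whole law gives no more information than a draw.

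Answer such a call by evaluating scores from generation zero upward, using whatever register the call produces. If $\bar S_\nu=0$, set $S_\nu=0$ without reading a secret. Otherwise \emph{test} the guess $\omega_\nu$ against the current lock of $\nu$ by computing $\chi_\nu$. The lock is \emph{opened} if $\chi_\nu>0$.

Let $T_i$ be the number of distinct pairs of a lock and a guess tested in generation $i$. Let $O_i$ be the number of locks opened in generation $i$. Then
\begin{equation}\label{eq:count}
T_0\le n\,\mathcal C,\qquad T_{i+1}\le O_i .
\end{equation}
For the second inequality, a guess at $\nu$ is tested only after some child's lock has been opened. The key of that lock consists of the key of $\nu$ and the guess being tested. Distinct tests therefore use distinct opened locks.

By Hoeffding's inequality, a fixed guess opens a given generation-$i$ lock with probability at most $p_i=e^{-\ell_i/8}$. Fix one lock, and condition on all other secrets and all other randomness. Let $t$ be the number of distinct guesses that would be tested against it if every test returned $\chi_\nu=0$. The actual run agrees with this hypothetical run until the lock is opened.

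The lock is thus opened with probability at most $\min(1,tp_i)$. The expected number of distinct tests against it is at least
\[
\sum_{a=0}^{t-1}(1-ap_i)_+\ge\tfrac12\min(t,1/p_i).
\]
Averaging and summing over locks gives $\E O_i\le2p_i\,\E T_i$.

The runs on $\mathcal M_0$ and $\mathcal M_1$ can differ only if the root's lock is opened. Step 4 and \eqref{eq:count} now give
\begin{equation}\label{eq:product}
\frac13\le\E O_{i_*}\le n\,\mathcal C\prod_{i=0}^{i_*}2e^{-\ell_i/8}.
\end{equation}

\paragraph{Step 6. Conclusion.}
By the choice of $i_*$, every $j\le J$ lies in $[\beta i,\beta i+\beta+2]$ for some $i\le i_*$. Thus \eqref{eq:regular}, \eqref{eq:bits} and \eqref{eq:product} imply
\[
\log\mathcal C\ge c'\sum_{j=0}^J\xi_j-C'J,
\]
with $c',C'>0$ depending only on $q$ and $\gamma$.

To absorb the last term, consider deterministic models with states in $\{0,1\}$, $g_s(0)=1$ and $g_s(1)=5$. All their divergences vanish. Either task distinguishes the all-zero model from a model with state $1$ at one uniformly random site. The run on the all-zero model must therefore query that site with probability at least $1/2$, even if calls reveal whole laws. Hence $\mathcal C\ge n/2$ and $\log\mathcal C\ge J$. The two bounds together give $(1+C')\log\mathcal C\ge c'\sum_{j\le J}\xi_j$.
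\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
This is a standard two-point argument. Let the states be independent Bernoulli$(p)$ variables, and let $g_s(x)=1+x$. Then $(1,0,0,\dots)$ is a profile and $Z=(1+p)^n$.

The likelihoods at $p=1/2$ and $p=1/2+6/n$ differ by the factor $(1+4/n)^n\ge5$. The transcripts of a successful algorithm are therefore at total variation distance at least $1/2$. Each call adds at most $144/n^2$ to their Kullback--Leibler divergence. Pinsker's inequality then requires at least $n^2/288$ calls.
\end{proof}

\section{Profiles of the examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]\leavevmode
\paragraph{Single-site influence.}
In Definition~\ref{def:profile}(ii), $A$ and $A'$ agree within distance $2^j$ of each site of $B$, and $|B|\le3^D2^{jD}$. Apply the chain rule.

\paragraph{Weak interactions.}
We use Dobrushin's comparison theorem \citep[Section~3.2]{rebeschini2015} in the following form. Consider two laws on a finite product space. Let $\Gamma_{uu'}$ bound the total variation change in the first law's conditional distribution at $u$ when coordinate $u'$ is changed. Let $e_u$ bound the total variation distance between the two laws' conditional distributions at $u$. If the row sums of $\Gamma$ are below one, the expectations of a bounded function $F$ differ by at most
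\[
\sum_{u,u'}\operatorname{osc}_u(F)\sum_{m\ge0}(\Gamma^m)_{uu'}\,e_{u'} .
\]

Condition on $x$ and on the observations in $A$. Let $\nu_u$ be the reference measure at $u$, tilted by $g_u$ if $u\in A$. The conditional density at $u$ with respect to $\nu_u$ is a normalized product of at most $1+3^q$ transition densities. It lies in $[\vartheta,1/\vartheta]$, where $\vartheta=\theta_q^{2(1+3^q)}$, and it depends only on sites within distance $2$. Thus $\Gamma$ has range $2$ and row sums at most $5^D(1-\vartheta)$. Choose $\theta_q$ so that this is at most $1/2$.

If $A$ and $A'$ agree on $\Ball(s,r)$, then $e_u=0$ on that ball. Apply the comparison theorem to the conditional density at $s$, evaluated at a fixed point. The $\nu_s$-densities of $p^A_{\{s\}}$ and $p^{A'}_{\{s\}}$ then differ by at most $C(q)2^{-r/2}$. Both are at least $\vartheta$, which gives the bound on $\eta$. For arbitrary $A$ and $A'$, the ratio of the two laws is at most $(\kappa\vartheta)^{-2}$, which bounds $\xi_0$.

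\paragraph{The critical field.}
The edges $ss'$ and $ss''$ form a sheared square lattice. Given $x$ and $A$, the remaining signs form a ferromagnetic Ising model with couplings in $\{0,\beta\}$ and bounded fields. Single-site probabilities are bounded below in terms of $\bar y$, which bounds $\xi_0$.

For $j\ge1$ we use two published facts.
\begin{itemize}
\item In a ferromagnetic Ising model on a finite graph, the change in the mean of one spin between plus and minus boundary conditions is largest when all external fields vanish \citep[Theorem~1.1]{ding2023}.
\item For the critical FK--Ising model on $\mathbb Z^2$, crossing probabilities of rectangles of bounded aspect ratio are bounded away from $0$ and $1$, uniformly in size and boundary conditions \citep[Theorem~1]{dhn2011}.
\end{itemize}

Let $r=2^j$. Among the sites outside $P$, let $U$ consist of those within distance $r$ of $s$, and let $U'$ consist of those at distance at least $2r$. Given the signs on $U'$, the law on $U$ is the same for $A$ and $A'$. We may thus assume that both sets are nonempty.

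Let $F(\tau,\tau')$ be the log partition function of the sites between them, with boundary signs $\tau$ on $U$ and $\tau'$ on $U'$. By the FKG inequality, $F$ has increasing differences. Hence
\[
0\le F(\tau,\tau')-F(\tau,-)-F(-,\tau')+F(-,-)\le\Delta,
\]
where $\Delta$ is the value of the middle expression at $(+,+)$. Any two conditional laws on $U$ therefore have ratio at most $e^{2\Delta}$, and so do any two mixtures of them. It suffices to bound $\Delta$ uniformly.

Merge $U$ into one spin and $U'$ into another. Their effective coupling is $\Delta/4$. After adding a field that cancels the effective field on the first spin, flipping the second changes the mean of the first by $2\tanh(\Delta/4)$.

By the first fact and Griffiths' inequality, $\tanh(\Delta/4)$ is at most the correlation of the two merged spins in the full critical annulus with zero field. By the Edwards--Sokal coupling, that correlation is the FK probability of an open crossing of the annulus. The second fact and the FKG inequality give a separating dual circuit with probability bounded below for all large $r$. For bounded $r$, closing the boundedly many edges that leave the inner ball has probability bounded below. Thus $\Delta$ is bounded by an absolute constant.
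\end{proof}

\end{document}
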